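# DIVERGENCES AS SQUARED PREFERRED POINT DISTANCES: A LOCAL CONSTRUCTION WITHOUT MORSE'S LEMMA

Claude

*Autonomous unpublished manuscript*

Critchley, Marriott and Salmon proved that a smooth divergence with positive definite Hessian on the diagonal is, near each preferred point, the squared geodesic distance of a preferred point metric. Their proof rests on Morse's lemma. A direct proof is given, in which the metric is written down as $AB^{-1}A$, where $A$ and $B$ are two averages of the Hessian along a line segment. It needs no inverse function theorem, matrix square root or flow of a vector field. For the Kullback–Leibler divergence on a minimal regular exponential family, the same formula works on the whole parameter space. The total flatness criterion of the same authors is also rederived.

*AMS subject classifications.* Primary 53B12; secondary 62B11.

*Key words and phrases.* Divergence, eikonal equation, geodesic distance, Kullback–Leibler divergence, preferred point metric.

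**1. Introduction.** A distance function can be recognised in two ways. It looks Euclidean in suitable coordinates, if the geometry is flat, and it grows at unit rate in its steepest direction, whether the geometry is flat or not. The first description asks for a change of coordinates. The second asks only that a gradient have length one, which is a linear condition on the inverse of the metric.

The question arises in statistics because a divergence $d(\phi,\theta)$ is usually asymmetric, and so cannot be the squared distance of a single Riemannian metric. Critchley, Marriott and Salmon (1994), referred to below as CMS, removed this obstacle by letting the metric depend on the *preferred point* $\phi$. Their general equivalence theorem [CMS, Theorem 2] states that every divergence is locally the squared distance from $\phi$ in some such metric. For a review of the subject see Critchley, Marriott and Salmon (2002).

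CMS take the first of the two routes. Morse's lemma supplies coordinates in which $d(\phi,\cdot)$ is quadratic, and a constant metric is pulled back through them. The work therefore lies in that lemma. The shortest proof of it known to us factorises the function by Taylor's formula, takes a smooth square root of the resulting matrix and applies the inverse function theorem [see Palais (1963) or, with successive completion of squares in place of the root, Milnor (1963), Lemma 2.2]. Other proofs obtain the coordinates from the flow of a time-dependent vector field [see Palais (1969) and Meinrenken (2021)]. The recent globalised version of Boumal, Criscitiello and Rebjock (2026) starts from the local lemma.

In this paper we take the second route, and no coordinates are constructed. The metric is given by a formula, and one matrix multiplication shows that $\sqrt{d(\phi,\cdot)}$ has unit gradient. Apart from a routine cut-off, the proof uses only Taylor's formula, the Cauchy–Schwarz inequality and the existence of a maximum on a compact set. The definition of a preferred point metric also requires smoothness in $\phi$ and $\theta$ jointly. This can be read off from the formula, whereas the first route needs a version of Morse's lemma with parameters.

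The ingredients have precedents. The closest is Meinrenken [(2021), Example 2.2], who factorises both a function and its gradient, as we do in (3) below. He forms a vector field from the two matrices and linearises it to obtain Morse coordinates. Our step is to form a metric from them instead, which makes the linearisation unnecessary. That a function with unit gradient measures distance is classical. The multiplier $\lambda$ in our proof of this fact is the usual device in comparison arguments for the eikonal equation [see Ishii (1987) and Liu and Zhou (2023), Theorem 3.4]. Brooks and Maas (2022) treat the related problem of finding a metric for which a function has a prescribed gradient field.

Section 2 gives the definitions and the unit gradient criterion (Lemma 1). Section 3 gives the metric and the equivalence theorem (Theorem 1). Section 4 specialises to the Kullback–Leibler divergence, giving the global result for minimal regular exponential families and the total flatness criterion (Theorem 2). All proofs are collected in the Appendix, and none uses a result of CMS.

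**2. Distances and divergences.** As in CMS, $M$ is a $p$-dimensional manifold with a parametrisation $\theta$, through which we identify it with an open subset of $\mathbf R^p$. Gradients $\nabla f$ and Hessians are the ordinary arrays of partial derivatives in these coordinates.

2.1. *Riemannian distance.* A Riemannian metric on $M$ is a smooth field $h$ of symmetric positive definite matrices. A tangent vector $\xi$ has length $|\xi|=(\xi^\top h\xi)^{1/2}$. The *geodesic distance* between two points is the infimum of the lengths of the piecewise smooth paths joining them. It is thus the length of a shortest path whenever there is one, as CMS assume throughout.

LEMMA 1. *Let $h$ be a Riemannian metric on $M$, and let $V\subset M$ be a compact convex neighbourhood of $\phi$. Let $f$ be a smooth function on $M$ which vanishes at $\phi$, is positive elsewhere and satisfies*

$$
\nabla f^\top h^{-1}\nabla f=4f \tag{1}
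$$

*on $V$. Then $f(\theta)$ is the squared geodesic distance from $\phi$ to $\theta$, for every $\theta\in V$ with $f(\theta)<\min_{\partial V}f$.*

Equation (1) is the eikonal equation for $\sqrt f$. The points $\theta$ covered by the lemma form an open neighbourhood of $\phi$.

2.2. *Divergence functions.*

DEFINITION. A *divergence* is a smooth function $d$ on $M\times M$ such that:

(i) $d(\phi,\theta)\ge0$, with equality exactly when $\theta=\phi$;

(ii) its first derivatives vanish on the diagonal;

(iii) the Hessian of $d(\phi,\cdot)$ at $\phi$ is the Fisher information matrix $g(\phi)$, which is positive definite.

CMS display (iii) with the mixed second derivative. Differentiating (ii) along the diagonal shows that this is minus the Hessian, so a sign must be supplied there. The form above is the one used in their discussion and in their proof. Our construction needs only that the Hessian is positive definite.

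2.3. *Preferred point metrics.*

DEFINITION (CMS). A *preferred point metric* is a family $h^\phi(\theta)$ of symmetric covariant 2-tensors on $M$, smooth in $(\phi,\theta)\in M\times M$, such that each $h^\phi$ is positive definite near $\phi$.

**3. An explicit preferred point metric.** The one-parameter case suggests what to look for.

EXAMPLE 1. Let $p=1$, $f=d(\phi,\cdot)$ and $v=\theta-\phi$. Equation (1) forces $h=(f')^2/4f$ for $v\ne0$, which has the form $0/0$ at the preferred point. On writing $f'=2Av$ and $f=Bv^2$, the factor $v^2$ cancels and leaves the smooth function $h=A^2/B$.

The same cancellation takes place with matrices. Let $H^\phi$ denote the Hessian of $d(\phi,\cdot)$. Let $W$ be the set of pairs $(\phi,\theta)$ such that the segment from $\phi$ to $\theta$ lies in $M$ and $H^\phi$ is positive definite along it. Since segments are compact, $W$ is open, and by (iii) it contains the diagonal. On $W$, with $v=\theta-\phi$, put

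$$
A=\frac12\int_0^1H^\phi(\phi+tv)\,dt,
\qquad
B=\int_0^1(1-t)\,H^\phi(\phi+tv)\,dt. \tag{2}
$$

THEOREM 1. *For every divergence $d$ on $M$ there is a preferred point metric $h^\phi(\theta)$ such that, for each $\phi$, the squared $h^\phi$-geodesic distance from $\phi$ to $\theta$ equals $d(\phi,\theta)$ for all $\theta$ in an open neighbourhood of $\phi$. It may be taken positive definite on all of $M\times M$, with*

$$
h^\phi(\theta)=AB^{-1}A
$$

*on a neighbourhood of the diagonal.*

The first sentence is Theorem 2 of CMS. The proof will be found in the Appendix. On the diagonal $A=B=\frac12g(\phi)$, so that $h^\phi(\phi)=\frac12g(\phi)$, as for their metric. Their metric is also flat near $\phi$. Flatness is not part of their statement, and we do not claim it for ours.

REMARK. A single chart is not essential. In general, each chart gives an open set $W\subset M\times M$ carrying a solution $AB^{-1}A$ of (1). These sets and the complement of the diagonal cover $M\times M$. On the complement take any fixed Riemannian metric, and average the *inverse* metrics with a partition of unity subordinate to this cover [compare Brooks and Maas (2022), proof of Theorem 2.3]. Equation (1) is independent of coordinates and linear in $h^{-1}$, so it still holds near the diagonal. Lemma 1, whose proof uses coordinates only around $V$, then gives the first sentence of Theorem 1.

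**4. The Kullback–Leibler divergence.** Let $M$ now index a family of densities $p(x,\theta)$, and let

$$
d_{kl}(\phi,\theta)=\mathbf E_\phi\big[\ln p(x,\phi)-\ln p(x,\theta)\big].
$$

Consider first an exponential family $p(x,\theta)=\exp\{\theta^\top T(x)-\psi(\theta)\}$, with $M$ its natural parameter space $\{\psi<\infty\}$. The family is *regular* if $M$ is open and *minimal* if the covariance matrix of $T$ is nonsingular. For such a family $H^\phi=g$ for every $\phi$. Thus $A$ and $B$ are averages of the Fisher information, and the restriction to a neighbourhood of $\phi$ can be dropped.

COROLLARY. *For $d=d_{kl}$ on a minimal regular exponential family in canonical coordinates, $h^\phi(\theta)=AB^{-1}A$ is defined and positive definite on all of $M\times M$. The squared $h^\phi$-geodesic distance from $\phi$ to $\theta$ is $d_{kl}(\phi,\theta)$ for all $\phi,\theta\in M$.*

For a general family, CMS also compare $d_{kl}$ with a particular preferred point metric. Let $\mu^\phi(\theta)$ and $g^\phi(\theta)$ be the mean and the covariance matrix, under $p(x,\phi)$, of the score at $\theta$. We work under their regularity assumptions, of which we need the following: $d_{kl}$ is a divergence, $g^\phi$ is smooth, and derivatives may be taken under the expectation. Then

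$$
\mu^\phi=-\nabla d_{kl}(\phi,\cdot),\qquad g^\phi(\phi)=g(\phi).
$$

DEFINITION (CMS). Fix $\phi$. Coordinates are *$g^\phi$-affine* if $g^\phi$ is constant in them. The family is *totally flat* near $\phi$ if, in some $g^\phi$-affine coordinates near $\phi$, $\mu^\phi(\theta)$ is linear in $\theta-\phi$.

THEOREM 2 [CMS, Theorem 3]. *Fix $\phi$, and suppose that the coordinates $\theta$ are $g^\phi$-affine. The following are equivalent:*

(a) *the family is totally flat near $\phi$;*

(b) *near $\phi$, $d_{kl}(\phi,\cdot)$ is half the squared $g^\phi$-geodesic distance from $\phi$;*

(c) *near $\phi$, $d_{kl}(\phi,\theta)=\frac12(\theta-\phi)^\top g(\phi)(\theta-\phi)$.*

The original proof of this result is already short, and ours follows the same idea. It also makes explicit that the coordinates in (a) need not be the given ones.

## APPENDIX

PROOF OF LEMMA 1. Let $u=\sqrt f$, and let $\rho$ be the geodesic distance from $\phi$. On $V\setminus\{\phi\}$ put $w=h^{-1}\nabla u$. Equation (1) says that

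$$
|w|^2=w^\top\nabla u=1.
$$

Fix $\theta\neq\phi$ as in the statement, so that $u>u(\theta)$ on $\partial V$.

Take any path $\gamma$ from $\phi$ to $\theta$. Keep only the part from its last visit to $\phi$ until the first later time at which $u=u(\theta)$. This part cannot reach $\partial V$, so it lies in $V$. Along it $u$ rises from $0$ to $u(\theta)$ at the rate $w^\top h\dot\gamma$, which is at most $|\dot\gamma|$ by the Cauchy–Schwarz inequality. Hence $\rho(\theta)\ge u(\theta)$.

For the reverse inequality fix $\lambda>1$. The set $K=\{z\in V:u(z)\le u(\theta)\}$ is compact and lies in the interior of $V$. The function $\rho$ is continuous on $V$, since its values at two points differ by at most the length of the segment between them. So $\rho-\lambda u$ attains its maximum over $K$ at some point $z$.

Suppose that $z\ne\phi$, and move to $z-sw(z)$, where $s>0$ is small. Then $u$ falls by $s+o(s)$, so the new point is in $K$. The segment travelled has length $s+o(s)$, so $\rho$ falls by at most $s+o(s)$. Thus $\rho-\lambda u$ rises by at least $(\lambda-1)s+o(s)$, a contradiction. Therefore $z=\phi$, the maximum is $0$, and $\rho(\theta)\le\lambda u(\theta)$. Now let $\lambda\downarrow1$. □

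PROOF OF THEOREM 1. The matrices $A$ and $B$ in (2) are symmetric, positive definite and smooth on $W$, and hence so is $AB^{-1}A$. Write $f=d(\phi,\cdot)$. Since $f$ and $\nabla f$ vanish at $\phi$, Taylor's formula with integral remainder gives

$$
\nabla f(\theta)=2Av,\qquad f(\theta)=v^\top Bv. \tag{3}
$$

Consequently, on $W$,

$$
\nabla f^\top(AB^{-1}A)^{-1}\nabla f=4\,v^\top A\,(A^{-1}BA^{-1})\,Av=4\,v^\top Bv=4f. \tag{4}
$$

Choose a smooth function $\chi\colon M\times M\to[0,1]$, supported in $W$ and equal to $1$ near the diagonal. Then

$$
h^\phi(\theta)=\chi\,AB^{-1}A+(1-\chi)I
$$

is smooth and positive definite on $M\times M$. For each $\phi$ it satisfies (1) on a small closed ball $V$ about $\phi$, by (4), and Lemma 1 applies. □

PROOF OF THE COROLLARY. Here

$$
f(\theta)=d_{kl}(\phi,\theta)=\psi(\theta)-\psi(\phi)-\nabla\psi(\phi)^\top(\theta-\phi).
$$

The set $M$ is convex and the Hessian of $\psi$ is the positive definite matrix $g$. So $W=M\times M$, and (4) holds everywhere.

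Given $\theta$, take $c>f(\theta)$ and $V=\{f\le c\}$. Extended by $+\infty$ outside $M$, the function $\psi$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. Hence $V$ is a convex subset of $M$ which is closed in $\mathbf R^p$. It is also bounded: $f$ has a positive minimum on a small sphere about $\phi$, and by convexity grows at least linearly beyond it. As $f$ is continuous on the open set $M$, $V$ is a neighbourhood of $\phi$ and $f=c$ on $\partial V$. Lemma 1 therefore applies at $\theta$. □

PROOF OF THEOREM 2. Take any $g^\phi$-affine coordinates, and write $f=d_{kl}(\phi,\cdot)$ and $v=\theta-\phi$. In these coordinates $g^\phi\equiv g(\phi)$. The function $v^\top g(\phi)v$ satisfies (1) for this metric, and so is the squared distance near $\phi$. Thus (b) says that $f=\frac12v^\top g(\phi)v$ near $\phi$. Since $f$ vanishes at $\phi$ and has Hessian $g(\phi)$ there, this holds exactly when $\nabla f=-\mu^\phi$ is linear in $v$ near $\phi$.

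Statement (b) does not involve coordinates. Using the given coordinates we obtain (b) $\Leftrightarrow$ (c) $\Rightarrow$ (a). Using those supplied by (a) we obtain (a) $\Rightarrow$ (b). □
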